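# Adjoint Matching with Finitely Many Time Steps: Phantom Rewards and Sharp Step Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjoint Matching fine-tunes flow and diffusion models toward a reward-tilted distribution. In continuous time, its only critical point is the optimal control. We determine how much of this guarantee survives time discretization, granting exact gradients and unrestricted controls. It survives for every sampler when the reward has oscillation below $\sqrt{\pi e/2}\approx 2.07$. A perturbation of the reward just above this size can make training converge to a near-optimal control for a different, prescribed reward. For a one-dimensional Gaussian base model on any sufficiently fine grid, the tilted and learned distributions can be made close to any two given densities. For a Gaussian base model and $L$-Lipschitz rewards, every grid needs $\Omega(L^2)$ time steps. On uniform grids, the worst-case KL error jumps from below $\pi/2$ to order $L^2$ when the number of steps drops below $2L^2/\pi$.

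## 1 Introduction

Flow and diffusion models are often fine-tuned with a reward $r$. The aim is to replace the distribution $p^{\rm base}$ of the pre-trained model by the *tilted distribution*

$$p_r(x)\propto p^{\rm base}(x)\exp(r(x)).\tag{1}$$

Domingo-Enrich, Drozdzal, Karrer and Chen [1] reduce this task to stochastic optimal control under a memoryless noise schedule. Their algorithm, Adjoint Matching, regresses the control onto a *lean adjoint*, which omits terms whose expectation vanishes at the optimum. The resulting update is not the gradient of the control objective. It is justified by a continuous-time result [1, Proposition 7]: the optimal control is the only critical point of the loss.

Implementations use finitely many time steps, 40 in the case of [1]. One might expect this to add only a small discretization error. We show that it can change which reward is optimized.

Our contributions are the following.

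1. We identify the *phantom reward* problem. For any sampler, a bounded perturbation can leave the tilted distribution almost unchanged and redirect training to another reward, such as the negative of the original one (Theorem 1). The required size is $\sqrt{\pi e/2}$, and this constant is sharp.
2. We locate the number of uniform time steps needed for $L$-Lipschitz rewards at $(2/\pi+o(1))L^2$. With fewer steps, training can lower the expected reward by order $L^2$ (Theorem 2).
3. We prove an $\Omega(L^2)$ lower bound for all grids, using a single convex reward for which a constant control is almost exact (Theorem 3).

The lower bounds concern the control that training reaches from the pre-trained model. They already hold for a Gaussian base model, without sampling noise or approximation error.

Section 2 fixes the setting, and Section 3 gives the positive result against which the lower bounds are measured. Sections 4 and 5 contain the main results. Proofs are in the appendices.

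## 2 Preliminaries on Adjoint Matching in discrete time

### 2.1 The control problem

We consider samplers on $\mathbb R^d$ of the form

$$X_{k+1}=m_k(X_k)+s_k^2\,w_k(X_k)+s_kZ_k,\qquad k=0,\dots,K-1.\tag{2}$$

Here $s_k>0$, the maps $m_k$ are $C^1$ and Lipschitz, $X_0$ is Gaussian or deterministic, and the $Z_k$ are independent standard Gaussians. The Euler–Maruyama scheme for $\mathrm dX=(b+\sigma u)\,\mathrm dt+\sigma\,\mathrm dB$ has this form, with

$$m_k(x)=x+\Delta t_k\,b(x,t_k),\qquad s_k^2=\Delta t_k\,\sigma(t_k)^2,\qquad u(x,t_k)=\sigma(t_k)w_k(x).$$

Controls $w=(w_k)$ are bounded Borel functions, and rewards are $C^1$ and Lipschitz. We write $p^w$ for the law of $X_K$, so that $p^{\rm base}=p^0$. The control objective is

$$J_r(w)=\mathbb E\Big[r(X_K)-\tfrac12\sum_k s_k^2|w_k(X_k)|^2\Big],\qquad J_r^*=\sup_wJ_r(w).\tag{3}$$

The expected control cost is the KL divergence between the controlled and base path laws. Data processing therefore gives

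$$\mathrm{KL}(p^w\,\|\,p_r)\le\log\mathbb E_{p^{\rm base}}[e^r]-J_r(w).\tag{4}$$

### 2.2 The lean adjoint and training

The lean adjoint and the Adjoint Matching loss are

$$\tilde a_K=-\nabla r(X_K),\qquad\tilde a_k=\nabla m_k(X_k)^{\mathsf T}\tilde a_{k+1},\qquad\mathcal L=\tfrac12\sum_ks_k^2\,|w_k(X_k)+\tilde a_{k+1}|^2,\tag{5}$$

where no gradient is taken through $X$ or $\tilde a$. We use the indexing under which the optimal $K$-step control is a critical point. The pseudo-code in [1] carries one additional factor $I+\Delta t\,\nabla b^{\mathsf T}$, so the two versions agree when $b=0$.

The regression target is $T_k[w](x)=-\mathbb E[\tilde a_{k+1}\mid X_k=x]$. A *critical point* is a control with $w=T[w]$. A *training run* is gradient descent in function space, started at the pre-trained model:

$$w^0=0,\qquad w_k^{n+1}(x)=w_k^n(x)+\tau_k^n(x)\big(T_k[w^n](x)-w_k^n(x)\big).\tag{6}$$

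The step sizes are arbitrary Borel functions with $0\le\tau_k^n(x)\le1/3$ and $\sum_n\tau_k^n(x)=\infty$. This allows, for example, time weights and weighting by the on-policy density.

The iterates are uniformly bounded. If they converge pointwise to $w^\infty$, then $p^{w^n}\to p^{w^\infty}$ in total variation, by the chain rule for KL and dominated convergence.

We measure the fineness of a sampler by its *mesh*

$$h=\max_kh_k,\qquad h_k=s_k^2\prod_{j>k}\mathrm{Lip}(m_j)^2.\tag{7}$$

### 2.3 Gaussian samplers

A *Gaussian sampler* has $m_k=\mathrm{id}$, $X_0=0$ and $\sum_kh_k=1$, so that $p^{\rm base}=\mathcal N(0,I)$. It is *uniform* if every $h_k$ equals $1/K$.

For standard Gaussian data, the drifts in [1] are scalar multiples of $x$ for every noise schedule. Rescale $X_k$ by the product of the remaining linear factors. This turns any such scheme that is memoryless and samples the base law exactly into a Gaussian sampler. The noise schedule and time grid then determine only the numbers $h_k$.

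## 3 When the guarantee survives discretization

Let $\mathrm{osc}(r)=\sup r-\inf r$, and put

$$R_*=\sqrt{\pi e/2},\qquad\ell_*=\sqrt{\pi/2}.$$

**Proposition 1 (Convergence below the thresholds).** *Suppose that $r=r_1+r_2$, where*

$$\frac{\sqrt h\,\mathrm{Lip}(r_1)}{\ell_*}+\frac{\mathrm{osc}(r_2)}{R_*}<1.$$

*Then there is exactly one critical point. It maximizes $J_r$, and every training run converges to it pointwise. Moreover, for a Gaussian sampler and any $L$-Lipschitz reward,*

$$\log\mathbb E_{p^{\rm base}}[e^r]-J_r^*\le L^2h.$$

The proof, in Appendix A, follows the backward induction of Han, Razaviyayn and Xu [2], with Gaussian smoothing in place of their assumptions on second derivatives. We show next that neither constant can be improved.

## 4 The phantom reward problem

### 4.1 What the lean adjoint leaves out

We first describe the mechanism informally. Consider the last step in one dimension, with unit noise, and let $F(y)=\mathbb E\,r(y+Z)$. A control $v$ earns the value $F(x+v(x))-v(x)^2/2$. The derivative of this value is

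$$F'(x+v)+v'(x)\big(F'(x+v)-v\big).\tag{8}$$

The lean adjoint passes only the first term to the earlier steps. This seems harmless, because training drives $F'(x+v)-v$ to zero.

However, if $F''>1$ somewhere, the equation $v=F'(x+v)$ can have several solutions. Training may then select one that is only locally optimal. The limiting control jumps, and so does its value. During training, $v'$ blows up near the jump, and the omitted term in (8) concentrates into a point mass.

The earlier steps thus see the value function with its jumps removed. A narrow, asymmetric trench in the reward produces a small jump, whose sign we can choose. Many trenches produce a staircase, which the earlier steps treat as part of the reward. Lemma 4 makes this precise.

### 4.2 Prescribing the limit of training

A *ridge function* along a unit vector $\nu$ depends only on $\langle\nu,x\rangle$. In dimension one, every function is a ridge function.

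**Theorem 1 (Phantom rewards).** *For every $\varepsilon>0$ there is $c>0$ with the following property. Take any sampler of mesh $h$, in any dimension. Let $r_0$ and $\hat r$ be $(c/\sqrt h)$-Lipschitz ridge rewards along the same direction. Then there is a reward $r$ such that:*

*(a) $r-r_0$ is smooth, takes values in $[-R_*-\varepsilon,0]$, and $\mathrm{TV}(p_r,p_{r_0})\le\varepsilon$;*

*(b) all training runs with reward $r$ converge pointwise to the same critical point $w^\infty$, and*

$$J_{\hat r}(w^\infty)\ge J^*_{\hat r}-\varepsilon.$$

By (a), the reward $r$ asks for essentially the same distribution as $r_0$. By (b), Adjoint Matching solves the control problem for $\hat r$. For instance, we may take $\hat r=-r_0$. Refining the grid enlarges the class of possible phantom rewards.

**Corollary 1 (The learned distribution can be arbitrary).** *Fix $\varepsilon>0$, let $c$ be as in Theorem 1, and consider Gaussian samplers on $\mathbb R$.*

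*(a) For every such sampler, there is a smooth reward with $\mathrm{osc}(r)\le R_*+\varepsilon$ such that*

$$\mathrm{TV}\big(p_r,\mathcal N(0,1)\big)\le\varepsilon,\qquad\mathrm{KL}\big(p^{w^\infty}\,\|\,\mathcal N(c/\sqrt h,1)\big)\le\varepsilon.$$

*(b) Let $p$ and $q$ be any two probability densities. For every sampler of sufficiently small mesh, there is a smooth bounded reward with*

$$\mathrm{TV}(p_r,p)\le\varepsilon,\qquad\mathrm{TV}(p^{w^\infty},q)\le\varepsilon.$$

Part (a) shows that $R_*$ is the exact threshold. Above it, no number of time steps gives a guarantee in terms of the range of the reward alone.

It also separates lean Adjoint Matching from ascent methods. Any control with $J_r(w)\ge J_r(0)$ satisfies $\mathrm{KL}(p^w\|p^{\rm base})\le\mathrm{osc}(r)$. In part (a), this divergence is at least of order $1/h$ as $h\to0$. No method that monotonically improves (3) can fail in this way.

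## 5 The number of time steps

We now fix the Lipschitz constant $L$ and ask how many steps are needed. For a reward $\lambda\times\texttt{RewardModel}$, as used in [1], $L$ is proportional to $\lambda$.

### 5.1 Uniform grids

**Theorem 2 (Sharp transition).** *Consider the uniform Gaussian sampler with $K$ steps.*

*(a) Suppose that $K>2L^2/\pi$. For every $L$-Lipschitz reward, in any dimension, every training run converges, and*

$$\mathrm{KL}(p^{w^\infty}\|p_r)\le L^2/K<\pi/2.$$

*(b) For every $\ell>\sqrt{\pi/2}$ there is $\delta>0$ such that the following holds for all large $K$. There is a smooth $\ell\sqrt K$-Lipschitz reward on $\mathbb R$ for which every training run converges, with*

$$\mathrm{KL}(p^{w^\infty}\|p_r)\ge\delta K,\qquad\mathbb E_{p^{w^\infty}}[r]\le\mathbb E_{p^{\rm base}}[r]-\delta K.$$

In (b), the optimal $K$-step control still has KL error at most $\ell^2$, by Proposition 1 and (4). The failure is therefore caused by training.

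### 5.2 Arbitrary grids

The preceding examples vary at the scale of the last noise increment. One could try to avoid them by refining the end of the grid, or by bounding the curvature of the reward. The next result shows that order $L^2$ steps are still needed.

**Theorem 3 (Lower bound for all grids).** *For every $L>0$ there is a convex, $L$-Lipschitz reward on $\mathbb R$, with $125$-Lipschitz derivative, that has the following property. For every Gaussian sampler with $K\le L^2/40$, every iterate of every training run satisfies*

$$\mathrm{TV}(p^{w^n},p_r)\ge1-2e^{-L^2/100},\qquad\mathrm{KL}(p^{w^n}\|p_r)\ge L^2/24-\log2.$$

*For the same samplers, the constant control $w\equiv-L$ has $\mathrm{KL}(p^w\|p_r)\le2e^{-L^2/20}$.*

The proof constructs a barrier above which the regression target always points toward the worse of two modes. It also applies if the reward is rescaled by positive factors during training, so annealing $\lambda$ does not help.

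For $L\ge8$, the least number of steps that guarantees KL error at most $\pi/2$ therefore lies between $L^2/40$ and $2L^2/\pi+1$. On uniform grids, for fixed $\varepsilon>0$ and large $L$, Theorems 2 and 3 give worst-case error $\Omega_\varepsilon(L^2)$ whenever $K\le(2/\pi-\varepsilon)L^2$.

## 6 Related work

**Theory of Adjoint Matching.** Domingo-Enrich and Han [3] derive the loss from the stochastic maximum principle and extend the critical-point result of [1]. Beyler and Bach [4] prove uniqueness for time-dependent control costs. They also note that stop-gradient updates carry no general guarantee of descent. Domingo-Enrich, Du and Albergo [5] bound the lean adjoint for strongly log-concave base models. These are continuous-time results. Our theorems give the limits of transferring the critical-point guarantee to a finite grid.

**Fine-tuning in discrete time.** The closest earlier work is [2]. It proves uniqueness of the optimal control and linear convergence of a policy iteration when the regularization makes each one-step problem strongly concave. Proposition 1 belongs to this regime. Our main results describe what Adjoint Matching learns outside it. The importance of one-step optimization landscapes for policy gradient methods is established in [6].

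**Discontinuities and pathwise gradients.** Pathwise gradients are known to miss discontinuities of a simulator [7]. Here the sampler and reward can be smooth, and training creates the discontinuities. The mechanism is analogous to the wrong shock speeds of non-conservative numerical schemes [8]. Following a local optimum in place of the global one corresponds to the delay convention of catastrophe theory [9]. The accumulation of small asymmetries into a drift is familiar from ratchet models [10].

## 7 Conclusion

The guarantee for Adjoint Matching extends to discrete time under explicit bounds on the oscillation or Lipschitz constant of the reward. Both bounds are sharp, and immediately beyond them training can optimize a different reward.

These are worst-case results for the function-space iteration (6). We do not model neural parameterizations, or the clipping and noiseless final update used in [1], and we make no claim about its image experiments. A guarantee beyond our thresholds must use further properties of the reward, the parameterization or the implementation.

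## A Proof of Proposition 1

Throughout the appendices, $Z$ is a standard Gaussian, and $\varphi,\Phi$ are the one-dimensional Gaussian density and distribution function. Define

$$P_sW(y)=\mathbb E\,W(y+sZ),\qquad Q_sW(y)=\max_v\Big\{P_sW(y+s^2v)-\tfrac12s^2|v|^2\Big\}.$$

Write $P=P_1$ and $Q=Q_1$. Along the iteration (6), let $A_k^n(x)=-\mathbb E^{w^n}[\tilde a_k\mid X_k=x]$. The Markov property gives $A_K^n=\nabla r$ and

$$T_k[w^n](x)=P_{s_k}A_{k+1}^n\big(m_k(x)+s_k^2w_k^n(x)\big),\qquad A_k^n=\nabla m_k^{\mathsf T}\,T_k[w^n].\tag{9}$$

These functions are bounded uniformly in $n$.

**Lemma 1 (Curvature after smoothing).** *For Lipschitz and bounded $W$, respectively,*

$$s^2\|\nabla^2P_sW\|_{\rm op}\le s\,\mathrm{Lip}(W)/\ell_*,\qquad s^2\|\nabla^2P_sW\|_{\rm op}\le\mathrm{osc}(W)/R_*.$$

*Proof.* For a unit vector $\nu$, let $Z_\nu=\langle\nu,Z\rangle$. Gaussian integration by parts gives

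$$s^2\partial_\nu^2P_sW(y)=s\,\mathbb E[\partial_\nu W(y+sZ)Z_\nu]=\mathbb E[W(y+sZ)(Z_\nu^2-1)].$$

Now use $\mathbb E|Z_\nu|=1/\ell_*$ and $\mathbb E(Z_\nu^2-1)_\pm=2\varphi(1)=1/R_*$. ∎

**Lemma 2 (One backward step).** *Run the update in (6) from any control. Suppose that $A_{k+1}^n\to\nabla W$ almost everywhere, where $W$ is Lipschitz and $s_k^2\|\nabla^2P_{s_k}W\|_{\rm op}\le\kappa<1$. Then $w_k^n(x)$ converges to the unique maximizer defining $Q_{s_k}W(m_k(x))$, and $A_k^n\to\nabla\big((Q_{s_k}W)\circ m_k\big)$ pointwise.*

*Proof.* Put $s=s_k$. The map $v\mapsto\nabla P_sW(y+s^2v)$ is a $\kappa$-contraction. Its fixed point $v^*(y)$ is the unique maximizer defining $Q_sW(y)$. The envelope theorem gives $\nabla Q_sW=v^*$.

By dominated convergence, $P_sA_{k+1}^n\to\nabla P_sW$ locally uniformly. Fix $x$, and let $e_n=|w_k^n(x)-v^*(m_k(x))|$ and $\tau_n=\tau_k^n(x)$. By (9),

$$e_{n+1}\le\big(1-(1-\kappa)\tau_n\big)e_n+\tau_n\,o(1).$$

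Since $\sum_n\tau_n=\infty$, we get $e_n\to0$. Equation (9) then gives the limit of $A_k^n$. ∎

**Convergence and uniqueness.** The dynamic programming recursion for (3) is

$$W_K=r,\qquad W_k=(Q_{s_k}W_{k+1})\circ m_k.$$

Let $W_k^1$ be the same recursion started from $r_1$. The operator $Q_s$ does not increase Lipschitz constants, is monotone, and commutes with adding constants. Hence

$$s_k\mathrm{Lip}(W_{k+1}^1)\le\sqrt h\,\mathrm{Lip}(r_1),\qquad\mathrm{osc}(W_{k+1}-W_{k+1}^1)\le\mathrm{osc}(r_2).$$

By Lemma 1, we can apply Lemma 2 successively for $k=K-1,\dots,0$. The iteration converges to the optimal control, which is a critical point by (9). Any critical point is a stationary sequence of the update, so it equals this limit.

**The Gaussian bound.** We use the following standard facts about the Föllmer drift [11]. Let $Y_0=0$ and $\mathrm dY_t=u_t\,\mathrm dt+\mathrm dB_t$, where $u_t=\nabla\log(P_{\sqrt{1-t}}\,e^r)(Y_t)$. Then $u$ is a martingale, $|u_t|\le L$, and

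$$\log\mathbb E\,e^{r(Z)}=\mathbb E\Big[r(Y_1)-\tfrac12\int_0^1|u_t|^2\,\mathrm dt\Big].$$

Put $t_k=\sum_{j<k}h_j$, and replace $u_t$ by $u_{t_k}$ on $[t_k,t_{k+1})$. By Jensen's inequality, the expected cost does not increase. The endpoint changes by $-\sum_k\Delta_k$, where $\Delta_k=\int_{t_k}^{t_{k+1}}(u_t-u_{t_k})\,\mathrm dt$. These are martingale differences, so

$$\mathbb E\Big|\sum_k\Delta_k\Big|^2\le\sum_kh_k^2\,\mathbb E|u_{t_{k+1}}-u_{t_k}|^2\le h^2L^2.$$

The expected reward thus falls by at most $L^2h$. By dynamic programming, no adapted $K$-step control has value above $J_r^*$. This proves the bound. ∎

## B Training at the last step

### B.1 Critical trenches

Call $\psi\in C_c^\infty(\mathbb R)$ a *critical trench* if $G=P\psi$ satisfies

$$G''(0)=1,\qquad G''(y)<1\ \text{ for }y\ne0,\qquad G'(0)>0,\qquad G''\ge-3/2.$$

**Lemma 3 (Extremal trenches).** *For every $\varepsilon\in(0,1/10]$, there exist:*

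*(a) a critical trench supported in $[-1,1]$, with values in $[-R_*-\varepsilon,0]$;*

*(b) a critical trench with Lipschitz constant at most $\ell_*+\varepsilon$.*

*Proof.* For (a), start from $\psi_0=-\mathbf 1_{[-1,1]}$. Then

$$(P\psi_0)''(y)=(y+1)\varphi(y+1)-(y-1)\varphi(y-1).$$

The function $z\varphi(z)$ has its unique maximum at $1$ and its unique minimum at $-1$, both nondegenerate. So $(P\psi_0)''$ has a unique, nondegenerate global maximum at $0$, with value $1/R_*$.

For (b), start from $\psi_0(x)=-(A-|x|)_+$, with $A$ large. Then

$$(P\psi_0)''(y)=2\varphi(y)\big(1-e^{-A^2/2}\cosh(Ay)\big).$$

This also has a unique, nondegenerate global maximum at $0$, with value $(1-e^{-A^2/2})/\ell_*$.

Choose an even $\psi_1\in C_c^\infty$ close to $\psi_0$ in $L^1$. In (a), take it supported in $[-1,1]$, with values in $[-1,0]$, and equal to $-1$ on $[-1/2,1/2]$. In (b), take it 1-Lipschitz. Choose an odd $q\in C_c^\infty(-1/2,1/2)$ with

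$$(Pq)'(0)=\mathbb E[q(Z)Z]>0,\qquad(Pq)'''(0)=\mathbb E[q(Z)(Z^3-3Z)]=0.$$

This is possible because $z$ and $z^3-3z$ are linearly independent on $(0,1/2)$.

Let $\psi_2=\psi_1+\zeta q$, with $\zeta>0$ small. Each derivative of $P\psi_2$ vanishes at infinity, and those of order at most four are uniformly close to the derivatives of $P\psi_0$. Also, $(P\psi_2)'''(0)=0$. Hence $0$ remains the unique global maximum of $(P\psi_2)''$, while $(P\psi_2)'(0)>0$.

Set $\psi=\psi_2/(P\psi_2)''(0)$. It has the stated size if the approximations are close enough. The bound $G''\ge-3/2$ then follows from Lemma 1. ∎

### B.2 The staircase

For a spacing $D$, define the cells $C_j=[jD-D/2,\,jD+D/2]$, $j\in\mathbb Z$.

**Lemma 4 (Training subtracts a staircase).** *Fix a critical trench $\psi$ and $\varepsilon\in(0,1)$. There are $D_0\ge10$ and $c_0>0$ such that the following holds. Let $D\ge D_0$, let $\rho_0$ be $c_0$-Lipschitz, and let $(\delta_j)_{j\in\mathbb Z}$ satisfy $|\delta_j|\le c_0$. Then there are amplitudes $\theta_j\in[1-\varepsilon,1+\varepsilon]$ and signs $\varsigma_j$ such that*

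$$\Theta(y)=\sum_j\theta_j\psi\big(\varsigma_j(y-jD)\big),\qquad F=P(\rho_0+\Theta)$$

*have these properties.*

*(a) For every $x\in\mathbb R$ and all step sizes $\tau_n\in[0,1/3]$ with infinite sum, the iteration*

$$v_0=0,\qquad v_{n+1}=v_n+\tau_n\big(F'(x+v_n)-v_n\big)$$

*converges. Its limit $v(x)$ is independent of the step sizes and satisfies $v(x)=F'(x+v(x))$.*

*(b) There is a continuous function $S$, monotone on each $C_j$ with increment $\delta_j$, such that $v(x)$ attains the maximum in*

$$U(x)=\max_v\big\{(F-S)(x+v)-v^2/2\big\}.$$

*The function $U$ is Lipschitz, and $U'=v$ outside a countable set.*

*Proof.* Take $\varsigma_j=1$ if $\delta_j\ge0$, and $\varsigma_j=-1$ otherwise.

**Step 1: localization.** Let $G=P\psi$. The function $\Psi_*(z)=z-G'(z)$ is strictly increasing. Choose $a\in(0,1)$ with $G'>0$ on $[-2a,2a]$. The following inequalities hold with a uniform positive margin:

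- $\Psi_*'<3$ everywhere, and $\Psi_*'>0$ for $|z|\ge a$;
- $\Psi_*(-2a)<\Psi_*(z)<\Psi_*(2a)$ for $|z|\le a$;
- $G'>0$ for $|z|\le2a$.

So there is $\zeta\in(0,\varepsilon)$ such that they persist when $G$ is replaced by $\theta G+E$, whenever $|\theta-1|\le\zeta$ and $|E'|,|E''|\le\zeta/4$.

On $C_j$, use the coordinate $z=\varsigma_j(y-jD)$. Then $F=\theta_jG+E_j$, where $E_j$ collects $P\rho_0$ and the other trenches. The first two derivatives of $P\rho_0$ are bounded by $c_0$, and those of $G$ have Gaussian tails. For $D_0$ large and $c_0$ small, we therefore have $|E_j'|,|E_j''|\le\zeta/4$ on the cell, for all amplitudes in $[1-\zeta,1+\zeta]^{\mathbb Z}$.

Put $\Psi(y)=y-F'(y)$ and $I_j=(jD-2a,jD+2a)$. For all these amplitudes, $\Psi'\le3$, and:

- **(P1)** $\Psi$ is strictly increasing between consecutive intervals $I_j$, and $\Psi(jD-2a)<\Psi(y)<\Psi(jD+2a)$ for $y\in I_j$.
- **(P2)** $\varsigma_jF'>0$ on $I_j$.

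**Step 2: the root selected by training.** The points $y_n=x+v_n$ satisfy

$$y_0=x,\qquad y_{n+1}=y_n+\tau_n(x-\Psi(y_n)).$$

Suppose that $\Psi(x)<x$. Since $F'$ is bounded, the equation $\Psi(y)=x$ has a first root $y^*>x$. For $y_n\in[x,y^*]$,

$$0\le x-\Psi(y_n)\le3(y^*-y_n).$$

Thus $y_n$ increases and never passes $y^*$. It converges to $y^*$ because $\sum_n\tau_n=\infty$. The case $\Psi(x)>x$ is symmetric, and the case $\Psi(x)=x$ is stationary. This proves (a). Write $y(x)=x+v(x)$.

If $\Psi(y)=x$ has several roots, then they all lie in a single $I_j$, by (P1). Each satisfies $y-x=F'(y)$, so by (P2) they lie on the same side of $x$. Consequently $y(x)$ is the smallest root if $\varsigma_j=1$, and the largest if $\varsigma_j=-1$.

**Step 3: the objective that this root maximizes.** Set $\bar\Psi=\Psi$ outside the intervals $I_j$. On $I_j$, set

$$\bar\Psi(y)=\begin{cases}\max_{y'\le y}\Psi(y'),&\varsigma_j=1,\\ \min_{y'\ge y}\Psi(y'),&\varsigma_j=-1.\end{cases}$$

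By (P1), $\bar\Psi$ is continuous and nondecreasing. By Step 2, $\bar\Psi(y(x))=x$. Define

$$S(y)=\int_0^y(\bar\Psi-\Psi),\qquad H(y)=y^2/2-F(y)+S(y).$$

Then $H'=\bar\Psi$, so $H$ is convex. Moreover,

$$(F-S)(y)-(y-x)^2/2=xy-H(y)-x^2/2.$$

This expression is maximized at $y(x)$. Hence $U(x)=H^*(x)-x^2/2$, where $H^*$ is the convex conjugate, and $y(x)\in\partial H^*(x)$. It follows that $U'=v$ outside a countable set. As $U$ is locally Lipschitz and $v$ is bounded, $U$ is Lipschitz.

The function $S$ is monotone on $C_j$, with increment $\varsigma_jg_j(\theta)$, where

$$g_j(\theta)=\int_{I_j}|\bar\Psi-\Psi|.$$

**Step 4: choosing the amplitudes.** By (P1), $g_j$ depends only on the restriction of $\Psi$ to the closure of $I_j$, and it does so continuously in the uniform norm. The series defining $F'$ converges there uniformly in $y$ and $\theta$. Thus $g_j$ is continuous in the product topology.

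If $\theta_j=1-\zeta$, then $F''<1$ on $I_j$, so $g_j=0$.

Choose $b\in(0,a)$ with $(1+\zeta)G''\ge1+\zeta/2$ on $[-b,b]$. If $\theta_j=1+\zeta$, then $\Psi'\le-\zeta/4$ on an interval of length $2b$, so $g_j\ge\zeta b^2/2$. Decrease $c_0$ so that $c_0\le\zeta b^2/2$.

Consider the map that sends each $\theta_j$ to the projection of $\theta_j+|\delta_j|-g_j(\theta)$ onto $[1-\zeta,1+\zeta]$. It is a continuous self-map of a compact convex subset of $\mathbb R^{\mathbb Z}$, so it has a fixed point by the Schauder–Tychonoff theorem. At this point, $g_j=|\delta_j|$ whenever $\theta_j$ is interior. At the lower endpoint we get $|\delta_j|\le g_j=0$. At the upper endpoint we get $|\delta_j|\ge g_j\ge c_0\ge|\delta_j|$. Hence $g_j=|\delta_j|$ for all $j$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 1

Assume that $\varepsilon\le1/10$. Use Lemma 3(a) and Lemma 4, with their tolerances small enough that $\theta_j\psi\ge-R_*-\varepsilon$. Set $D=\max\{D_0,24/\varepsilon\}$. Choose $c>0$ so that, with $\beta=2c+2cD$,

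$$2cD\le c_0,\qquad2\beta+c^2/2\le\varepsilon/2.$$

These choices depend only on $\varepsilon$.

**Construction.** Let $s=s_{K-1}\le\sqrt h$ and $m=m_{K-1}$. For an offset $o\in[0,D]$, put $\xi(x)=\langle\nu,x\rangle/s-o$. We can write $r_0=\rho_0\circ\xi$ and $\hat r=\hat\rho\circ\xi$, where $\rho_0$ and $\hat\rho$ are $c$-Lipschitz.

Let $\hat w$ be optimal for $\hat r$. It exists by Proposition 1. Define

$$Y=\xi(m(X_{K-1})),\qquad N=\bigcup_j[jD-1,jD+1].$$

Let $Z$ be an independent scalar Gaussian. For a uniformly random offset, each of $p_{r_0}(\xi\in N)$ and $\mathbb P^{\hat w}(Y+Z\in N)$ has mean $2/D$. Fix an offset for which both are at most $4/D$.

Apply Lemma 4, taking $\delta_j$ to be the increment of $\rho_0-\hat\rho$ over $C_j$. Define $r=(\rho_0+\Theta)\circ\xi$.

**Part (a).** The function $\Theta$ is smooth, has the stated range, and vanishes outside $N$. As $\Theta\le0$, we have $p_r\ge p_{r_0}$ on $\{\xi\notin N\}$. Hence $\mathrm{TV}(p_r,p_{r_0})\le4/D\le\varepsilon$.

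**The last step.** By (9), $w_{K-1}^n(x)=v_n\nu/s$, where $v_n$ is the iteration of Lemma 4 at the point $\xi(m(x))$. Therefore

$$A_{K-1}^n\longrightarrow v(\xi\circ m)\,\nabla(\xi\circ m)=\nabla(U\circ\xi\circ m)\quad\text{almost everywhere.}$$

To justify the chain rule, recall that $U'=v$ outside a countable set. On the preimage of that set, $\nabla(\xi\circ m)=0$ almost everywhere. At such points both sides vanish, since $U$ is Lipschitz.

Add a constant to $S$ so that it agrees with $\rho_0-\hat\rho$ at the cell endpoints. Monotonicity on each cell gives $|S-(\rho_0-\hat\rho)|\le2cD$. Smoothing changes $\rho_0-\hat\rho$ by at most $2c$. Thus

$$|F-S-P\hat\rho-P\Theta|\le\beta.$$

It follows that

$$Q\hat\rho(y)+P\Theta(y)-\beta-\tfrac{c^2}2\ \le\ U(y)\ \le\ P\hat\rho(y+v(y))-\tfrac{v(y)^2}2+\beta\ \le\ Q\hat\rho(y)+\beta.\tag{10}$$

For the lower bound, take $v=0$ in the definition of $U$ and use $Q\hat\rho\le P\hat\rho+c^2/2$. For the upper bound, use $\Theta\le0$.

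**The earlier steps.** Since $D\ge10$, we have $\mathbb P(y+Z\in N)\le0.7$ for every $y$. By (10),

$$\mathrm{osc}(U-Q\hat\rho)\le0.7(R_*+\varepsilon)+\varepsilon/2<0.8R_*.$$

The function $(Q\hat\rho)\circ\xi\circ m$ is the value function of $\hat r$ at step $K-1$. We can therefore run the induction of Appendix A from $U\circ\xi\circ m$, with contraction constant $0.8+c/\ell_*<1$. Training converges to a critical point $w^\infty$ that does not depend on the step sizes. Its first $K-1$ components maximize $\mathbb E^w[U(Y)]-C(w)$, where

$$C(w)=\tfrac12\sum_{k\le K-2}s_k^2\,\mathbb E^w|w_k(X_k)|^2.$$

Using (10) twice, we obtain

$$\begin{aligned}J_{\hat r}(w^\infty)&=\mathbb E^{w^\infty}\big[P\hat\rho(Y+v(Y))-v(Y)^2/2\big]-C(w^\infty)\\&\ge\mathbb E^{w^\infty}[U(Y)]-C(w^\infty)-\beta\\&\ge\mathbb E^{\hat w}[U(Y)]-C(\hat w)-\beta\\&\ge J_{\hat r}^*+\mathbb E^{\hat w}[P\Theta(Y)]-2\beta-c^2/2.\end{aligned}$$

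Finally, $\Theta\ge-3\cdot\mathbf 1_N$. The choice of offset gives $\mathbb E^{\hat w}[P\Theta(Y)]\ge-12/D\ge-\varepsilon/2$. This proves (b). ∎

### C.2 Proof of Corollary 1

For (a), take $r_0=0$ and $\hat r(x)=\mu x$, with $\mu=c/\sqrt h$. Then $p_{\hat r}=\mathcal N(\mu,1)$. The constant control $\mu$ has value $\mu^2/2=\log\mathbb E\,e^{\hat r(Z)}$. Apply Theorem 1 and (4).

For (b), fix $\varepsilon'\in(0,1)$. Choose a density $\tilde p\in C_c^\infty$ within $\varepsilon'$ of $p$ in total variation, and put

$$r_0=\log\big(\varepsilon'+(1-\varepsilon')\tilde p/\varphi\big).$$

This reward is smooth, bounded and Lipschitz, and $\mathrm{TV}(p_{r_0},p)\le2\varepsilon'$. Define $\hat r$ from $q$ in the same way. For small $h$, Theorem 1 applies with tolerance $\varepsilon'$. Together with (4) and Proposition 1, it gives

$$\mathrm{TV}(p_r,p)\le3\varepsilon',\qquad\mathrm{KL}(p^{w^\infty}\|p_{\hat r})\le\varepsilon'+\mathrm{Lip}(\hat r)^2h.$$

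Apply Pinsker's inequality, choosing first $\varepsilon'$ and then $h$ small enough. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 2

Part (a) follows from Proposition 1 and (4).

For (b), rescale by setting $Y_k=\sqrt KX_k$, $v_k=w_k/\sqrt K$ and $r(x)=\rho(\sqrt Kx)$. The sampler becomes $Y_{k+1}=Y_k+v_k+Z_k$, and training keeps the form (6). We need an $\ell$-Lipschitz $\rho$.

**The earlier steps remain contractive.** Define

$$\kappa(\ell)=\ell\,\mathbb E\big[|Z|\,(2\Phi(|Z|+\ell)-1)\big].$$

This function is continuous, and $\kappa(\ell_*)<\ell_*\mathbb E|Z|=1$. After decreasing $\ell>\ell_*$, we may assume that $\kappa(\ell)<1$.

Suppose that $W$ is Lipschitz and $W'=v$ almost everywhere, where $v(y)=PA(y+v(y))$ for some function with $|A|\le\ell$. Then $|v|\le\ell$. The values $v(y+z)$ and $v(y-z)$ are averages of $A$ under unit Gaussians whose means differ by at most $2|z|+2\ell$. The total variation distance between these Gaussians gives

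$$|v(y+z)-v(y-z)|\le2\ell\,(2\Phi(|z|+\ell)-1).$$

Consequently,

$$|(PW)''(y)|=\tfrac12\big|\mathbb E[(v(y+Z)-v(y-Z))Z]\big|\le\kappa(\ell)<1.\tag{11}$$

The function $QW$ satisfies the same hypothesis, with $A=W'$. Thus (11) propagates through all backward steps.

**The reward.** Apply Lemma 4 to a trench from Lemma 3(b), with $D$ large enough that the translated supports are disjoint. Take $\rho_0(y)=\mu y$ and $\delta_j=2\mu D$. If the tolerances and $\mu>0$ are small, then $\rho=\rho_0+\Theta$ is $\ell$-Lipschitz. None of these choices depends on $K$.

Since $S(y)-2\mu y$ is bounded, there is a constant $B$ with

$$|\Theta|\le B,\qquad|U(y)+\mu y|\le B.$$

Estimate (11) applies to $W=U$, with $A=\rho'$. By Lemmas 4 and 2, training converges. The first $K-1$ components of its limit maximize $\mathbb E[U(Y_{K-1})-\frac12\sum_{k\le K-2}v_k^2]$.

**The learned distribution.** Every control satisfies

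$$\mathbb E\Big[-\mu Y_{K-1}-\tfrac12\sum_{k\le K-2}v_k^2\Big]=\tfrac12(K-1)\mu^2-\tfrac12\sum_{k\le K-2}\mathbb E(v_k+\mu)^2.$$

Comparing the limit with the constant control $-\mu$ gives $\sum_{k\le K-2}\mathbb E(v_k+\mu)^2\le4B$. By Cauchy–Schwarz and $|v_{K-1}|\le\ell$,

$$\mathbb EY_K=-\mu K+O(\sqrt K).$$

The expected reward is therefore $-\mu^2K+O(\sqrt K)$. Under the base model, it is at least $-B$.

The tilted density of $Y_K$ is at most $e^{2B}$ times the density of $\mathcal N(\mu K,K)$. Among laws with a given mean, the translated Gaussian minimizes the KL divergence to this Gaussian. Hence

$$\mathrm{KL}(p^{w^\infty}\|p_r)\ge\frac{(\mathbb EY_K-\mu K)^2}{2K}-2B=2\mu^2K-O(\sqrt K).$$

Both claims hold with $\delta=\mu^2/2$. ∎

### D.2 Proof of Theorem 3

**The reward.** Let

$$V(x)=\max\Big\{\tfrac L4\big(x+\tfrac L3\big),\ -L\big(x+\tfrac L3\big)\Big\},$$

and let $r(x)$ be the average of $V$ over $[x-L/200,\,x+L/200]$. Then $r$ is convex and $C^1$, with $-L\le r'\le L/4$ and $\mathrm{Lip}(r')\le125$. We have $r\ge V$, with equality when $|x+L/3|\ge L/200$. On the remaining interval, $r\le L^2/200$.

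**An invariant set of controls.** Put $\theta=L/4$ and $t_k=\sum_{j<k}h_j$. Define the barrier

$$b_k=-\frac L{25}-\frac{\theta t_k}2-\frac{k\log5}\theta.$$

Since $K\le L^2/40$, we have $b_K\ge-0.326L>-L/3+L/200$. Thus $r'=L/4$ on $[b_K,\infty)$.

Call a control *guarded* if $w_k\ge0$ on $[b_k,\infty)$ for every $k$. For a guarded control, let $M_k=e^{-\theta(X_k-b_k)}$. On $\{X_k\ge b_k\}$,

$$\mathbb E[M_{k+1}\mid X_k]=\tfrac15M_k\,e^{-\theta h_kw_k(X_k)}\le\tfrac15M_k.$$

Below the barrier, $M_{k+1}>1$. Backward induction therefore gives, for $x\ge b_k$,

$$\mathbb P\big(X_j<b_j\text{ for some }j>k\mid X_k=x\big)\le\tfrac15e^{-\theta(x-b_k)}\le\tfrac15.\tag{12}$$

For such $x$, it follows that

$$T_k[w](x)=\mathbb E[r'(X_K)\mid X_k=x]\ge\tfrac45\cdot\tfrac L4-\tfrac15L=0.$$

So $T$ maps guarded controls to guarded controls. The control $w^0=0$ is guarded, and (6) takes pointwise convex combinations. Hence every iterate is guarded.

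**Distance from the tilted distribution.** Let $E=[b_K,\infty)$. By (12) at $k=0$,

$$p^{w^n}(E)\ge1-\tfrac15e^{-L^2/100}\ge\tfrac45.$$

The two affine pieces of $V$ satisfy

$$\mathbb E\,e^{\frac L4(Z+L/3)}=e^{11L^2/96},\qquad\mathbb E\,e^{-L(Z+L/3)}=e^{L^2/6}.$$

On $E$, the reward equals the first piece, and it dominates the second everywhere. Thus $p_r(E)\le e^{-5L^2/96}$, which proves the total variation bound. Data processing for the event $E$ gives

$$\mathrm{KL}(p^{w^n}\|p_r)\ge\tfrac45\cdot\tfrac{5L^2}{96}-\log2=\tfrac{L^2}{24}-\log2.$$

Finally, the constant control $-L$ has $J_r\ge L^2/6$, while

$$\mathbb E\,e^{r(Z)}\le e^{L^2/6}+e^{11L^2/96}+e^{L^2/200}\le e^{L^2/6}\big(1+2e^{-L^2/20}\big).$$

The last claim follows from (4). ∎
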